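# The generalized information bottleneck converges in smoothed polynomial time only at its deterministic end

Claude

*Autonomous unpublished manuscript*

## Abstract

Strouse and Schwab introduced a family of clustering iterations indexed by $\alpha\in[0,1]$, running from the deterministic information bottleneck (DIB, $\alpha=0$) to the original information bottleneck (IB, $\alpha=1$). In their experiments the DIB converged faster. We determine which members of the family converge in polynomial time when the conditionals $p(y|x)$ are randomly perturbed and arithmetic is exact.

With high probability the DIB halts, from every initial clustering, in time polynomial in the alphabet sizes, the tradeoff parameter $\beta\ge1$, the inverse noise level and $1/\min_xp(x)$. No such bound holds for any fixed $\alpha\in(0,1]$. We give instances and initial clusterings, with all these parameters polynomial in $n=|X|$, on which with high probability the cost remains inverse-polynomially above its own limit for $2^{\Omega(n)}$ steps. On these instances the iteration compensates for the noise by tuning itself exponentially close to a bifurcation. For the IB we also prove an exponential lower bound with $\beta=198$, a small constant noise level, a gap of one nat, and Strouse and Schwab's own initialization.

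## 1 Introduction

Many clustering algorithms alternate between assigning points to clusters and refitting the clusters. The assignments may be hard, as in $k$-means, or soft, as in expectation-maximization (EM). The choice is usually made on modeling grounds, but it also affects how long the algorithm runs.

The information bottleneck (Tishby, Pereira and Bialek, 1999) is a natural place to study this effect. It compresses a variable $X$ into a cluster label $T$ that stays informative about another variable $Y$. Strouse and Schwab (2016) replaced its compression cost $I(X;T)$ by $H(T)$ and obtained a hard clustering method, the DIB. Their derivation joins the two methods by a parameter $\alpha$ that sets the softness of the assignments. On synthetic data they measured a speedup of two to five for the DIB. They left open whether that advantage is general, and they did not study the iterations with $0<\alpha<1$.

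Worst-case analysis is a poor guide to these questions. Hard iterations can be exponentially slow on delicately arranged inputs (Vattani, 2011), and soft ones slow down when $\beta$ is tuned to a phase transition (Agmon et al., 2021). Smoothed analysis (Spielman and Teng, 2004) discounts such coincidences by adding a little random noise to the input.

Here we show that, for fixed $\alpha\in[0,1]$, the iteration has polynomial smoothed convergence time if and only if $\alpha=0$. "Polynomial" refers to the alphabet sizes, $\beta$, and the inverses of the noise level, the accuracy and $\min_xp(x)$. The main work is the lower bound. Noise destroys any fine tuning placed in the input, so we build an input on which the algorithm does the tuning itself, after the noise has been drawn. We then give a second construction, for the IB only, with constant $\beta$, constant noise and the initialization of the original experiments.

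## 2 The generalized IB iteration

Let $|X|=n$ and $|Y|=m\ge2$, and write $z_x=p(\cdot|x)$ for the *row* of $x$. Logarithms are natural and $D$ is the Kullback–Leibler divergence. An encoder $q(t|x)$ has cost

$$L_\alpha(q)=H(T)-\alpha H(T|X)-\beta I(T;Y).$$

We assume $\beta\geq1$, since a constant encoder is optimal otherwise.

> **Algorithm 1 (Strouse and Schwab).** Given $q$, compute for each nonempty cluster
> $$q_t=\sum_xp(x)q(t|x),\qquad c_t=\frac1{q_t}\sum_xp(x)q(t|x)z_x,\qquad S_{xt}=\log q_t-\beta D(z_x\|c_t).$$
> If $\alpha>0$, set $q'(t|x)\propto e^{S_{xt}/\alpha}$. If $\alpha=0$, assign each $x$ to a cluster of largest score $S_{xt}$. Repeat with $q'$.

To see that this is a descent method, put

$$\mathcal F(q)=\sum_{x,t}p(x)q'(t|x)\big[\alpha\log q'(t|x)-S_{xt}\big]-\beta I(X;Y).$$

Direct substitution gives

$$L_\alpha(q)-\mathcal F(q)=\begin{cases}\alpha\sum_xp(x)\,D\big(q(\cdot|x)\,\|\,q'(\cdot|x)\big),&\alpha>0,\\[2pt] \sum_xp(x)\big(S_{x,f'(x)}-S_{x,f(x)}\big),&\alpha=0,\end{cases}\tag{1}$$

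$$\mathcal F(q)-L_\alpha(q')=\sum_tq'_t\log\frac{q'_t}{q_t}+\beta\sum_tq'_tD(c'_t\|c_t),\tag{2}$$

where $f,f'$ are the old and new hard clusterings. Both differences are nonnegative. The cost $L^{(k)}$ after $k$ steps therefore decreases to a limit $L^{(\infty)}$, and we define the *convergence time*

$$k_\varepsilon=\min\{k:L^{(k)}\le L^{(\infty)}+\varepsilon\}.$$

This asks the algorithm only to approach its own limit, which need not be a global optimum. All arithmetic is exact.

In the *smoothed model*, an instance specifies $p(x)$, $\beta$ and rows $\bar z_x$. The algorithm receives

$$z_x=(1-\sigma)\bar z_x+\sigma U_x,\tag{3}$$

where the $U_x$ are independent and uniform on the probability simplex. We say that the instance has *size at most $N$* if $n$, $m$, $\beta$, $1/\sigma$ and $1/\min_xp(x)$ are all at most $N$.

## 3 The running time as a function of α

We begin at the deterministic end.

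**Theorem 1.** *There is an absolute constant $C$ with the following property. On any smoothed instance of size at most $N$, with probability at least $1-1/N$, the DIB reaches a fixed point within $N^C$ steps from every initial hard clustering.*

A step that gains little must nearly conserve the contents of every cluster, and can move only points that lie near a decision boundary. When few points move per cluster, noise makes the first condition unlikely. When many move, it makes the second unlikely. The proof is in Section 7.

Our main result is that the conclusion fails as soon as the assignments are soft.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all large $n$ and all $\alpha\in[1/n,1]$. There is a smoothed instance with $|X|=n$, $|Y|=2n$ and size at most $n^C$, and an initial hard clustering chosen before the noise, for which*

$$k_\varepsilon\ge2^{cn}\qquad\text{at }\varepsilon=n^{-C}$$

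*with probability at least $1-1/n$.*

Thus, for fixed $\alpha\in[0,1]$, a bound $k_{1/N}\le N^{O(1)}$ that holds with probability at least $1/2$ for all instances of size at most $N$ and all initial clusterings exists exactly when $\alpha=0$.

The construction uses a softly assigned point as a *timer*. Near a saddle-node bifurcation, its assignment probability passes through a narrow channel in about $\delta^{-1/2}$ steps, where $\delta>0$ is the distance to the bifurcation. If $\delta\le0$, it never passes. We want $\delta$ to be positive and exponentially small, but the noise shifts $\delta$ by an unknown, much larger amount.

We therefore use two timers and let them calibrate each other. Other points, whose assignments are almost hard, form a controller. The controller applies a small brake to one timer and keeps the brake only if that timer still finishes during a fixed number of runs of the other. This keeps $\delta$ positive while reducing it to a fraction of the other timer's value. The timers then exchange roles. Each round takes a bounded number of data points and halves our upper bound on both values of $\delta$. Section 8 realizes this procedure as a trajectory of Algorithm 1.

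## 4 Comparison of IB and DIB at constant noise

Theorem 2 uses polynomially large $\beta$, polynomially small noise and a designed initialization. None of these is needed for the IB.

In the *standard initialization* of Strouse and Schwab, each input has its own cluster, to which it gives probability $3/4$. The remaining $1/4$ is divided among the other clusters in proportion to independent uniform variables on $[0,1]$.

**Theorem 3.** *There are constants $c,\sigma_0>0$ and a sequence of instances with $n\to\infty$, $|Y|\le2n$, $p(x)\ge c/n$ and $\beta=198$ for which the following holds. For any $\sigma\le\sigma_0$, the IB iteration from the standard initialization satisfies*

$$L^{(k)}>L^{(\infty)}+1\qquad\text{for all }k\le2^{cn},$$

*with probability tending to one over the noise and the initialization.*

At $\sigma=\sigma_0$, Theorem 1 shows that the DIB halts on the same inputs in polynomial time with high probability.

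The mechanism here is that the IB never discards a cluster. An unhelpful cluster loses mass geometrically, and if it later becomes useful, it needs a comparable time to recover. We arrange a chain in which the recovery of each cluster makes the next one useful, so that the waiting time at least doubles along each link. The proof is in Section 9.

This mechanism is special to $\alpha=1$. For $0<\alpha<1$ and positive rows, the update gives $q'_t\le Aq_t^{1/\alpha}$ with $A$ depending only on the instance and $\alpha$, so a sufficiently light cluster never recovers. That is why Theorem 2 needs a different idea.

## 5 Related work

For $k$-means, Vattani (2011) proved an exponential worst-case lower bound, and Arthur, Manthey and Röglin (2011) proved a polynomial smoothed upper bound. Manthey and Röglin (2013) gave smoothed bounds for Bregman divergences that grow superpolynomially with the number of clusters. Our proof of Theorem 1 adapts the transition graphs and the center-separation argument of Arthur, Manthey and Röglin. The entropy term shortens the argument, because it also penalizes changes in cluster mass.

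Several kinds of slow convergence are known for soft iterations. Agmon et al. (2021) analyze critical slowing down of the IB near special values of $\beta$. Dwivedi et al. (2020) study slow EM in overspecified models. A recent preprint (arXiv:2612.34252) exhibits a saddle of population EM whose linearized escape time is exponential in a squared separation parameter. These results concern particular parameter values or particular stationary points. Theorems 2 and 3 follow the whole trajectory after every row has been perturbed. We know of no earlier superpolynomial smoothed lower bound for Algorithm 1. Bruno and Vaccaro (2026) show that computing the global IB optimum is NP-hard, which does not determine how fast the iteration approaches its own limit.

Some ingredients of our constructions are borrowed. The passage time $\delta^{-1/2}$ is classical (Pomeau and Manneville, 1980). Symmetric networks with widely separated weights are known to simulate counters; see Šíma and Orponen (2003). Our controller can afford only polynomial weights, and it switches only polynomially many times. The compounding delays in Theorem 3 resemble those in heteroclinic cycles (May and Leonard, 1975) and in the chain of saddles that Du et al. (2017) built for gradient descent.

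## 6 Discussion

The cost $L_\alpha$ varies continuously with $\alpha$, but the smoothed running time of its iteration does not. The entropy penalty alone does not account for the polynomial bound, since the bound fails even at $\alpha=1/n$. It depends on the assignments being exactly hard.

The results compare convergence times, and make no claim that the DIB finds a better solution. A stopping rule based on the change in cost would halt the soft iteration on a plateau, where it would miss the later improvement. Our constants and exponents are far from practical, so the theorems do not predict the particular speedup seen in experiments.

One question that remains is whether exponential times occur for $0<\alpha<1$ when $\beta$ and the noise level are constant.

## 7 Appendix: proof of Theorem 1

Auxiliary notation is local to each appendix. Write $\operatorname{osc}a=\max_ya_y-\min_ya_y$. For fixed vectors $a,v$, we have

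$$\Pr(|\langle a,z_x\rangle|\le\eta)\le\frac{2N^2\eta}{\operatorname{osc}a},\qquad \Pr(\|z_x-v\|_1\le\eta)\le(2N^2\eta)^{m-1}.\tag{4}$$

For the first bound, a section of the simplex and the two extreme vertices span a double cone inside the simplex, so $\langle a,U_x\rangle$ has density at most $(m-1)/\operatorname{osc}a$. The second follows from the density $(m-1)!$ of $U_x$.

Except with probability $N^{-3}$, every entry of every row is at least $N^{-7}$. Assume this. Up to a term independent of $t$, the score $S_{xt}$ equals $\langle z_x,\theta_t\rangle$, where

$$\theta_t(y)=\log q_t+\beta\log c_t(y),\qquad\|\theta_t\|_\infty\le N^{O(1)}.$$

**Centers are separated.** Almost surely, no two disjoint nonempty sets of rows have the same weighted mean. Two clusters produced by a step are therefore weakly separated by the sign of $\langle a,\cdot\rangle$ for a nonconstant vector $a$. Scale it so that $\operatorname{osc}a=1$, which forces $\|a\|_\infty\le1$. If the two new centers are within $\delta$ in $\ell_1$, then every row in either cluster has $|\langle a,z_x\rangle|\le N\delta$.

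If the clusters contain at least $2m$ points together, choose $2m$ of them and round $a$ to a grid of mesh $\delta$. By (4), the probability that such a configuration exists is at most

$$(3/\delta)^mn^{2m}(8N^3\delta)^{2m}\le(N^{O(1)}\delta)^m.$$

Otherwise, enumerate the two clusters and condition on all their rows but one. This gives probability at most $(2n+1)^{2m}(2N^3\delta)^{m-1}$.

So there is $\delta=N^{-O(1)}$ such that, except with probability $1/(4N)$, all centers produced by any step are $\delta$-separated. In that case $\operatorname{osc}(\theta_s-\theta_t)\ge\delta/m$ for $s\ne t$.

**Every later step makes progress.** Suppose that a step other than the first moves $M\ge1$ points and lowers the cost by at most $\varepsilon$. Draw an edge for each moved point, from its old cluster to its new one. There are at most $n^{3M}$ such labeled graphs. Fix one, with $v$ nonisolated vertices.

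By (2), $\beta\ge1$ and Pinsker's inequality, every vertex satisfies

$$\Big\|\sum_{x\text{ entering}}p(x)z_x-\sum_{x\text{ leaving}}p(x)z_x\Big\|_1\le\sqrt{2\varepsilon}.\tag{5}$$

By (1), every edge $x$ from $s$ to $t$ satisfies

$$|\langle z_x,\theta_s-\theta_t\rangle|\le N\varepsilon.\tag{6}$$

If $M\le2vm$, take a rooted spanning forest. It has at least $v/2$ edges. Expose the other rows first, and then the forest rows from the leaves upward. At each nonroot vertex, (5) confines the row of the parent edge to a ball of radius $N\sqrt{2\varepsilon}$. Since $(m-1)v/2\ge M/8$, the probability is at most $(N^{O(1)}\sqrt\varepsilon)^{M/8}$.

If $M>2vm$, round the $v$ vectors $\theta_t$ to a grid of mesh $\varepsilon\le\delta/(8m)$. For each grid point, the rounded conditions (6) concern independent rows. By (4), the total probability is at most

$$(N^{O(1)}/\varepsilon)^{vm}(N^{O(1)}\varepsilon/\delta)^M\le(N^{O(1)}\sqrt\varepsilon/\delta)^M.$$

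For a sufficiently small $\varepsilon=N^{-O(1)}$, the sum over all graphs and all $M$ is at most $1/(4N)$. Outside the exceptional events, every step after the first that changes the clustering gains more than $\varepsilon$. Since $L_0+\beta I(X;Y)$ lies in $[0,\beta\log n]$, the theorem follows. ∎

## 8 Appendix: proof of Theorem 2

Write $\operatorname{sig}(h)=1/(1+e^{-h})$. Asymptotic notation refers to $n\to\infty$ and is uniform in $\alpha$ and in the noise.

### 8.1 Embedding a network

A *network* is a loopless directed multigraph $(V,E)$ with $|V|+|E|=n$, together with a *field*

$$h_e(r)=b_e+\sum_fM_{ef}r_f$$

for each edge. The matrix $M$ must be symmetric with positive diagonal, must vanish on pairs of edges with no common endpoint, and must satisfy

$$4n^2M_{ef}^2\le M_{ee}M_{ff}\qquad(e\ne f).\tag{7}$$

The inputs will be $X=V\cup E$ and the clusters will be $V$. An encoder is *proper* if it assigns each vertex to its own cluster, and assigns each edge $e$ to its head with some probability $r_e$ and to its tail otherwise. All other assignments are *forbidden*.

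**Lemma 4.** *Let $W\ge n$ bound all $|b_e|$ and $|M_{ef}|$, and let $\alpha\in[1/n,1]$. There is an instance with $m=2n$ and size $W^{O(1)}$ such that, for every outcome of the noise:*

*(a) At a proper encoder, the updated log-odds of head against tail for $e$ equal $h_e(r)+\mathrm{err}_e(r)$. The error extends smoothly to $[-1,2]^E$, where it and its partial derivatives of order at most two are bounded by $1/W$.*

*(b) At a proper encoder, each forbidden value of $S_{xv}/\alpha$ lies at least $W$ below some allowed value for the same $x$.*

*(c) The functions $S_{xv}/\alpha$ are $W^{O(1)}$-Lipschitz on encoders with $q(v|v)\ge1/2$ for all $v$.*

*Moreover, the bias $b_e$ affects only the row $\bar z_e$.*

*Proof.* Let $d_e\in\mathbb R^V$ be the indicator of the head of $e$ minus that of its tail. Put $G_{ef}=M_{ef}/\langle d_e,d_f\rangle$ when $e,f$ share an endpoint, and $G_{ef}=0$ otherwise. By (7), $|G_{ef}|\le\sqrt{G_{ee}G_{ff}}/n$ off the diagonal. So $G$ is positive semidefinite, say $G_{ef}=\langle g_e,g_f\rangle$ with $g_e\in\mathbb R^E$.

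Define $\Theta_e\in\mathbb R^V$ to be $0$ at the tail of $e$, $b_e-\sum_fG_{ef}d_e(\operatorname{tail}f)$ at its head, and $-W^3$ elsewhere. Give vertices weight $1$ and edges weight $\omega$, and let $p(x)$ be proportional to the weights. In $\mathbb R^V\times\mathbb R^E$, set

$$\zeta_v=(W\mathbf 1_v,\,0),\qquad\zeta_e=(\Theta_e/W,\ \omega^{-1/2}g_e).$$

Finally take $\bar z_x(i,\pm)=(1\pm\eta\,\zeta_x(i))/(2n)$ and $\beta=\alpha n/\eta^2$.

Let $\mu_v$ be the weighted mean of the $\zeta_x$ in cluster $v$. Expanding the logarithm shows that, without noise and up to a term independent of $v$,

$$S_{xv}/\alpha=\alpha^{-1}\log q_v+\langle\zeta_x,\mu_v\rangle-\tfrac12\|\mu_v\|^2+O\big(\eta^2(W/\omega)^{O(1)}\big).$$

At a proper encoder, the following hold with errors $O(\omega W^{O(1)})$. The terms $\alpha^{-1}\log q_v$ and $\|\mu_v\|^2$ are constants independent of $v$, and

$$\langle\zeta_{v'},\mu_v\rangle=W^2\mathbf 1[v'=v],\qquad\langle\zeta_e,\mu_v\rangle=\Theta_e(v)+\sum_fG_{ef}\,q(v|f).$$

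For small $\eta$, all row entries are at least $1/(4n)$, so the noise adds an error $O(\sigma\beta n^{O(1)}/\alpha)$. The same error bounds hold after two differentiations in $r$.

Choose $\omega$, then $\eta$, then $\sigma$ to be sufficiently small fixed powers of $1/W$. Since $q(\cdot|f)=\mathbf 1_{\operatorname{tail}f}+r_fd_f$, we obtain (a) and (b). Part (c) holds because all cluster masses and center entries involved are at least $W^{-O(1)}$. ∎

The errors in (a) are far larger than the exponentially small quantities we need to control. What saves us is an exact property of Algorithm 1: *the score of a cluster depends only on what is assigned to that cluster*.

### 8.2 The network and its program

Put $B=n^3$, $W=B^{50}$ and $\kappa=B^{-10}$. We call the edges *units* and use the same symbol for a unit and its value.

There is a control vertex $O$, a vertex $P_i$ for each of two timers, and a vertex $Q_a$ for each brake $a$. A "private" vertex belongs to one unit only. Each timer has one reset and its own brakes and sensors. Each brake $a$ has a strength $\epsilon_a\le\kappa/4$, a latch $\ell_a$ and a test sensor $s_a$. Each sensor $s$ has a threshold $\tau_s\in[0.35,0.4]$.

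| Unit | Tail → head | Field |
|---|---|---|
| timer $u_i$ | private → $P_i$ | $\frac{16}3(u_i-\frac14)-\log3+\kappa-\sum_ar_a+B^4\sum s-2Bo_i$ |
| brake $r_a$ | $Q_a\to P_i$ | $\log\epsilon_a+2B(\ell_a-1)-u_i+B^2r_a$ |
| reset $o_i$ | $O\to P_i$ | $I+B^5o_i-2Bu_i$ |
| sensor $s$ | $O\to P_i$ | $I+B^4(u_i-\tau_s)+B^{11}s$, plus $2B\ell_a$ if $s=s_a$ |
| latch $\ell_a$ | $O\to Q_a$ | $I+B^3\ell_a+2Br_a+2Bs_a$ |
| ordinary bit $\chi_j$ | private → $O$ | $2B^{22}(\chi_{j-1}+\chi_{j+1}-\frac12)+B^{50}\chi_j+\sum_e(I_e(j)-I_e(j-1))r_e$ |
| bit $\chi_j$ waiting for $s$ | private → $O$ | $2B^{22}(\chi_{j-1}+\chi_{j+1}-1)+B^{50}\chi_j+B(2s-1)$ |

The sums in the first row run over that timer's brakes and sensors. The bits form a counter, with $\chi_0=1$ and a constant $0$ after the last bit. The counter *reads* $j$ when exactly the first $j$ bits are on.

For a reset, sensor or latch $e$, the term $I$ stands for

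$$I_e(0)+\sum_j(I_e(j)-I_e(j-1))\chi_j.$$

It equals a prescribed input $I_e(j)$ when the counter reads $j$. We use the following inputs.

- *Forced on or off:* $I=\pm B^{20}$.
- *Free*, for a sensor: $I=0$. The sensor is on at the next step if it is already on or if $u_i>\tau_s$.
- *Test*, for a latch: $I=-B^3-B$. The latch is on at the next step exactly when both it and $s_a$ are on.
- *Hold*, for a latch: $I=-B^3/2$. The latch keeps its value.

At a waiting bit no input changes, except that the input of its sensor rises by $2B$. This makes $M$ symmetric. Condition (7) follows from the table and $4n^2\le B$. The counter advances by one at every step, except that it pauses before a waiting bit until that bit's sensor is on.

By default, resets are forced on, and sensors and latches are forced off. To *start* a timer, force its reset off and free a previously unused sensor of that timer. To *stop* it, restore these two defaults. A *trial* of a new brake $a$ on timer $i$ consists of these instructions:

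1. Force $\ell_a$ on.
2. Start timer $i$ with sensor $s_a$.
3. Repeat $K$ times: start the other timer, wait for its sensor, and stop it.
4. Stop timer $i$ and, at the same reading, test $\ell_a$. From the next reading on, hold $\ell_a$.

Consecutive instructions are separated by three ordinary bits, so that forced units have time to settle. The absolute constant $K$ is chosen in Section 8.4.

The program has rounds $j=0,\dots,J-1$. Round $j$ performs 100 trials on timer 1 and then 100 on timer 2, all with strength $\epsilon_a=\kappa2^{-j}/4$. At the end it starts timer 1 once more, and the last bit waits for its sensor.

This uses $O(J)$ vertices and edges. We take $J=\lfloor c_1n\rfloor$ for a small constant $c_1$ and pad with isolated vertices. The initial encoder is the proper hard clustering in which the resets equal $1$ and all other units equal $0$.

We first analyze a *rounded system* on proper encoders, defined as follows.

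- Bits, resets, sensors and latches follow the logical rules above exactly.
- A brake whose latch is off is set to $0$.
- A timer is set to $1$ if one of its sensors is on, and otherwise to $0$ if its reset is on. In either case we call it *clamped*.
- All other timer and brake updates use the exact log-odds from Lemma 4(a), including the error.

In this system the brakes stay in $[0,\kappa]$. Inspection of the table shows that every value set to $0$ or $1$ comes from a field of the correct sign and of magnitude at least $B/2$. There is only one possible exception: a sensor that is free and off while $|u_i-\tau_s|<B^{-2}$. We call this an *ambiguous reading*.

### 8.3 One run of a timer

Fix the noise and one timer, and suppose that its reset and sensors are off. Let $\Lambda$ be the set of its brakes whose latches are on, and let $r$ now denote the vector of all its brakes. The rounded system applies the map $\Phi_\Lambda=(F,R_\Lambda)$, where

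$$F(u,r)=\operatorname{sig}\Big(\tfrac{16}3(u-\tfrac14)-\log3+\kappa-\sum_ar_a+\mathrm{err}(u,r)\Big),$$

$$R_{\Lambda,a}(u,r)=\mathbf 1[a\in\Lambda]\operatorname{sig}\big(\log\epsilon_a-u+B^2r_a+\mathrm{err}_a(u,r)\big).$$

None of these scores involves the cluster $O$. Hence $\mathrm{err}$ and $\mathrm{err}_a$ are *the same functions in every run*, whatever the counter reads and whatever $\Lambda$ is.

**Lemma 5.** *There are numbers $\delta(\Lambda)$ and an absolute constant $C_0\geq1$ with the following properties.*

*(a) $\kappa/25\le\delta(\emptyset)\le\kappa$, and $\epsilon_a/25\le\delta(\Lambda)-\delta(\Lambda\cup\{a\})\le\epsilon_a$ for $a\notin\Lambda$.*

*(b) Iterate $\Phi_\Lambda$ from $u_0=0$ and brake values in $[0,\kappa]$. Let $T$ be the first time that $u_k$ exceeds a threshold $\tau\in[0.35,0.4]$. If $\delta(\Lambda)\le0$, then $T=\infty$. Otherwise*

$$C_0^{-1}\delta(\Lambda)^{-1/2}\le T\le C_0\,\delta(\Lambda)^{-1/2}.$$

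*Only $O(1)$ of the values $u_k$ with $k\le T$ exceed $0.34$.*

*(c) There is a metric within a factor $3$ of $\ell_1$ with the following property. For any finite $T'\le T$, the Lipschitz constants of $\Phi_\Lambda$ on the balls of radius $\kappa/(10T')$ about the first $T'$ orbit points have upper bounds $\lambda_k\ge1$ with $\prod_k\lambda_k\le(2T')^{O(1)}$.*

*Proof.* Work on $|r_a|\le2\kappa$ with the $\ell_1$ norm. There the first two derivatives of $F$ are bounded, and those of $R_\Lambda$ are $O(n\kappa B^4)=o(1)$. So $R_\Lambda(u,\cdot)$ has a unique fixed point $\rho(u)$, and $\rho$ is $o(1)$ in $C^2$. Define

$$g(u)=F(u,\rho(u))-u,\qquad\delta(\Lambda)=\min_{[0,\,0.45]}g.$$

Let $F_0(u)=\operatorname{sig}(\frac{16}3(u-\frac14)-\log3)$. Then $F_0(\frac14)=\frac14$, $F_0'(\frac14)=1$, $F_0(0)>0.08$ and $F_0(0.4)<0.43$. On $[0,0.45]$ we have $F_0''>0$ and $F_0'>0.39$.

Since $g=F_0-u+o(1)$ in $C^2$, on this interval $g''\asymp1$ and $g'\ge-2/3$. The minimizer of $g$ is $u^*=\frac14+o(1)$, and

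$$g(u)-\delta(\Lambda)\asymp(u-u^*)^2.\tag{8}$$

(a) On this interval, $0.07\le F_0(1-F_0)\le1/4$. With no brakes, the field is that of $F_0$ shifted by $(1+o(1))\kappa$, which gives the first claim.

Adding $a$ to $\Lambda$ changes $\rho_a$ from $0$ to $(1+o(1))\epsilon_ae^{-u}$. The other coordinates solve the same contraction with this one parameter changed, so together they move by $o(\epsilon_a)$. Hence $g$ decreases pointwise by $(1+o(1))\epsilon_ae^{-u}F_0(1-F_0)$, which lies in $[\epsilon_a/25,\epsilon_a]$.

(b) Put $\Delta=r-\rho(u)$. Along the orbit,

$$|u_{k+1}-u_k-g(u_k)|\le\|\Delta_k\|,\qquad\|\Delta_{k+1}\|\le o(1)\big(\|\Delta_k\|+|u_{k+1}-u_k|\big).$$

We claim that $g(u_k)>0$ and $\|\Delta_k\|\le g(u_k)/4$ up to time $T$. This holds initially. If it holds at $k<T$, then

$$\tfrac34g(u_k)\le u_{k+1}-u_k\le\tfrac54g(u_k),\tag{9}$$

and $u_{k+1}<0.45$. Since $g'\ge-2/3$, we have $g\ge g(u_k)/6$ throughout $[u_k,u_{k+1}]$, and the claim follows at $k+1$.

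In particular, the orbit never crosses a zero of $g$, so it stays below $u^*$ if $\delta(\Lambda)\le0$. If $\delta(\Lambda)>0$, each step contributes $\Theta(1)$ to $\int du/g$, and (8) gives $T\asymp\delta(\Lambda)^{-1/2}$. Above $0.34$, the increments are bounded below by a constant.

(c) Use the coordinates $(u,\Delta)$ with norm $|u|+2\|\Delta\|$. In these coordinates the map has bounded second derivatives, and it sends

$$(u,0)\mapsto\big(u+g(u),\ \rho(u)-\rho(u+g(u))\big).$$

At $(u,0)$, its derivative in the $u$ direction has norm at most $1+g'+o(1)(|g|+|g'|)$, and its derivative in the $\Delta$ directions has operator norm at most $1/2$. Since $\|\Delta_k\|\le g(u_k)/4$, we may take

$$\lambda_k=1+2g'(u_k)_++O\big(g(u_k)+1/T'\big).$$

By (9), $\sum_kg(u_k)=O(1)$. Once $v_k=u_k-u^*$ is positive, (8) and (9) give $1/v_k-1/v_{k+1}\ge\Omega(1)$. Hence $g'(u_k)_+=O(1/(T'-k))$ for $k<T'$. Summing gives $\sum_k\log\lambda_k=O(\log2T')$. ∎

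### 8.4 Calibration

Take $K=\lceil4C_0^2\rceil$. Between trials, let $\delta_i$ be the value of $\delta$ for the brakes currently latched on timer $i$.

Consider a trial on timer $i$. Let $\delta'>0$ be the value for the other timer, and let $\tilde\delta$ be the value for timer $i$ with the trial brake added. The tested timer is given at least $4C_0\delta'^{-1/2}$ steps and at most $O(\delta'^{-1/2})$ steps. By Lemma 5(b):

- if $\tilde\delta\ge\delta'/4$, the brake is kept;
- if the brake is kept, then $\tilde\delta\ge c_2\delta'$ for an absolute constant $c_2\in(0,1)$.

Both $\delta_i$ therefore stay at least $c_2^{200J}\kappa/25$. Every wait ends, and the program finishes within $2^{O(n)}$ steps.

We claim that $\delta_1,\delta_2\le\kappa2^{-j}$ at the start of round $j$. This holds for $j=0$. If all 100 brakes tried on timer $i$ in round $j$ were kept, Lemma 5(a) would give $\delta_i\le0$. So one is rejected, and at that trial

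$$\delta_i\le\tilde\delta+\epsilon_a<\delta'/4+\kappa2^{-j}/4\le\kappa2^{-j-1}.$$

The $\delta_i$ never increase, so the claim follows. The final run therefore lasts at least $C_0^{-1}2^{J/2}$ steps.

### 8.5 Removing the rounding

**Choosing the thresholds.** Draw the $\tau_s$ independently and uniformly from $[0.35,0.4]$. Fix the noise and all thresholds except one, $\tau_s$.

Until $s$ turns on, its row lies in the cluster $O$ and enters none of the exact scores used by the rounded system. So the timer values that $s$ sees while free and off are among those it would see with $\tau_s=0.4$. By Lemma 5(b), only $O(1)$ of these exceed $0.34$. An ambiguous reading at $s$ thus has probability $O(B^{-2})$.

Sum over the sensors and apply Fubini's theorem. There is a fixed choice of thresholds for which, with probability at least $1-1/n$ over the noise, no reading is ambiguous. This choice is our instance. Assume from now on that no reading is ambiguous.

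**Tracking.** We show by induction that, until the program ends, Algorithm 1 agrees with the rounded system to the following accuracy:

1. forbidden probabilities, and values that the rounded system set to $0$ or $1$, are correct to within $e^{-B/3}$;
2. the vector of timers and brakes is correct to within $e^{-B/5}$ in $\ell_1$.

Suppose that these bounds hold so far. By Lemma 4, each true log-odds is within $1$ of the corresponding field in the rounded system. The margins $B/2$ and $W$ then give the first bound at the next step.

By Lemma 4(c) and the first bound, the true timers and brakes follow the rounded system's update maps with an additive error of at most $W^{O(1)}e^{-B/3}\le e^{-B/4}$ per step. These maps act separately on the two timers.

While a timer is clamped, the map on it and its brakes is a contraction. Each of its $O(n)$ runs amplifies errors by at most $2^{O(n)}$, by Lemma 5(c). The changes of metric and the $O(1)$ transitional steps contribute a constant factor per run. Summing over $2^{O(n)}$ steps, the accumulated error is at most

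$$2^{O(n^2)}e^{-B/4}\le e^{-B/5},$$

since $B=n^3$. This is well within the radii allowed in Lemma 5(c), and the induction is complete.

Consequently the last counter bit moves from $o(1)$ to $1-o(1)$ in a single step, at a time at least $C_0^{-1}2^{J/2}$. By (1), (2) and Pinsker's inequality, that step lowers the cost by at least $\alpha\min_xp(x)\ge n^{-O(1)}$. Since $J=\Omega(n)$ and $W=n^{150}$, the theorem follows. ∎

## 9 Appendix: proof of Theorem 3

Here $\alpha=1$ and $\beta=198$. Fix a small constant $s>0$ and put $\sigma_0=s^{10\beta}$. Constants in $O(\cdot)$ and $\asymp$ are absolute. We write $o(1)$ for a quantity that becomes arbitrarily small, uniformly in time and over all points, when we take $s$ small and then $n$ large.

### 9.1 The instance

The alphabet $Y$ consists of blocks $Y_0,\dots,Y_J$ of 100 symbols each, and pairs $\{u_j,v_j\}$ for $1\le j\le J+1$. There are two kinds of input.

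- For $0\le j\le J$, *cloud $j$* has a point $C_{j,i}$ of weight $1$ for each $i\in Y_j$. Its row is $1/99$ on its *core* $Y_j\setminus\{i\}$. On $(u_{j+1},v_{j+1})$ the row is $(s,s^5)$ for half of the cloud and $(s^5,s)$ for the other half. In cloud $0$ it is $(s,s)$ instead.
- For $1\le j\le J$, the *trap* $A_j$ has weight $s^{4\beta}$. Its row is $1/2$ on its core $\{u_j,v_j\}$ and $s^2$ on each symbol of $Y_j$.

Every remaining entry, for an input of index $j$ and a symbol of index $j'$, is $s^{10(1+|j-j'|)}$. Normalize these rows to obtain $\bar z_x$, and let $p(x)$ be proportional to the weight $w_x$.

With probability tending to one, the following hold for all indices:

- $D(U_x\|U_{x'})\le2$ and $\sum_xU_x(y)\le2$;
- initially $q(t|x)\le1/n$ for $t\ne x$;
- the initial sums $\sum_{x\ne t}w_xq(t|x)$ are within $o(1)$ of a common constant, which is at most $1/4$.

To see this, write $U_x$ as a normalized vector of independent exponentials. Each assertion then follows from the concentration of averages of $\Theta(n)$ independent variables with bounded moments, and the divergence concentrates at $1$. Eighth moments give failure probabilities $O(n^{-4})$ at any fixed tolerance, which suffices for a union bound. We assume these events. They imply $\sum_xw_xz_x(y)=O(1)$ for every $y$.

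Describe a cluster by its mass $Q_t=\sum_xw_xq(t|x)$ and its posterior $\pi_t(x)=w_xq(t|x)/Q_t$. With $K_t(x)=e^{-\beta D(z_x\|c_t)}$, the IB update is

$$Q'_t\pi'_t(x)=Q_t\,h(x)K_t(x),\qquad h(x)=\frac{w_x}{Z(x)},\qquad Z(x)=\sum_tQ_tK_t(x).\tag{10}$$

We call the cluster initialized at a cloud point its *resident*. The cluster initialized at $A_j$ is *scout $j$*, and $Q_j$ is its mass. Put $Q_0=0$.

### 9.2 Two kernel estimates

Let $\Gamma_x$ be the core of $x$, and let $\bar c_t=\sum_{x'}\pi_t(x')\bar z_{x'}$. If $\pi_t$ gives mass at least $s^{5\beta}$ to inputs whose index is within $1$ of that of $x$, then

$$K_t(x)=(1+o(1))\prod_{y\in\Gamma_x}\big(|\Gamma_x|\,\bar c_t(y)\big)^{\beta/|\Gamma_x|}.\tag{11}$$

Indeed, the small background entries ensure that $\bar c_t\ge s^{6\beta}\bar z_x$ entrywise. Since $\sigma\le s^{10\beta}$, the core terms of the divergence give the stated product up to a factor $1+o(1)$. Outside its core, $z_x$ has mass $O(s)$. The log-sum inequality bounds the remaining terms below by $-O(s\log\frac1s)$ and above by $O(s\log\frac1s)+3\sigma$.

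For every cluster, data processing applied to the event $\Gamma_x$ also gives

$$K_t(x)=O\big(c_t(\Gamma_x)^{\beta'}\big),\qquad\beta'=\beta-O(s).\tag{12}$$

### 9.3 Invariants

We show that the following hold at every time $k\ge1$.

1. Each resident has posterior at least $1-s^{10}$ on its own point.
2. Scout $j$ has posterior at least $1-s^{10}$ on $A_j$ and cloud $j$ together. Its posterior values on cloud $j$ are within a factor $3$ of each other.
3. Each cloud point gives probability at least $1-s^{10}$ to its resident and its cloud's scout together.

Call scout $j$ *trapped* if its posterior on $A_j$ is at least $1-s^{10}$. This implies $Q_j\le2s^{4\beta}$.

**Kernels.** Assume the invariants at some time. A resident of cloud $j$ is *near* cloud $j$ and $A_{j+1}$. Scout $j$ is near these and $A_j$. Every other input is *remote* from that cluster.

For each $t$, the cores of its remote inputs have total $c_t$-mass $O(s^{10})$. For each $x$,

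$$\sum_tQ_tc_t(\Gamma_x)=\sum_{x'}w_{x'}z_{x'}(\Gamma_x)=O(1).$$

So by (12), remote pairs contribute $O(s^{9\beta})$ both to $\sum_xK_t(x)$ and to $Z(x)$.

For near pairs we apply (11). Write $\lambda$ for the posterior of scout $j$ on cloud $j$.

| Cluster | Input | Kernel |
|---|---|---|
| resident in cloud $j$ | its own point | $1+o(1)$ |
| | another point of cloud $j$ | $O(s^{20})$ |
| | $A_{j+1}$ | $\asymp s^{3\beta}$, or $\asymp s^\beta$ if $j=0$ |
| scout $j$ | a point of cloud $j$ | $\asymp(s^2+\lambda)^\beta$ |
| | $A_j$ | at most $1$, and $1+o(1)$ if trapped |
| | $A_{j+1}$ | $O(s^\beta(s^2+\lambda)^\beta)$, and $\asymp s^\beta$ if $\lambda\ge\frac12$ |

More precisely, for the scout and $i\in Y_j$,

$$99\,\bar c(i)=(1+o(1))\big(99s^2\pi(A_j)+\lambda-\pi(C_{j,i})\big),\qquad\pi(C_{j,i})\le0.03\lambda.$$

Its kernels on the cloud are therefore within a factor $1.1$ of each other. If $\lambda\ge1-2s^{10}$, each is at least $e^{-2/0.97}-o(1)>1/8$. This condition on $\lambda$ holds whenever $Q_j\ge1$.

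**Normalizers.** For a point $C$ of cloud $j$, let $\mu$ be the probability that it gives to the scout, and let $K$ be the scout's kernel at $C$. Then $Z(C)=1-\mu+Q_jK+o(1)$. If $\mu>1/2$, invariant 2 gives $Q_j>16$, and so $Q_jK>2$. In all cases,

$$\big(\tfrac12-o(1)\big)(1+Q_jK)\le Z(C)\le(1+o(1))(1+Q_jK).\tag{13}$$

Since $Q_j\le101$, we have $h(C)\asymp1$.

In cloud $j-1$, either the residents have total mass at least $1$ or the scout does. The table therefore gives

$$\begin{aligned}h(A_j)&=O(s^\beta)&&\text{always},\\ h(A_j)&\asymp s^\beta&&\text{if }j\ge2,\ Q_{j-1}\le s^{2\beta}\text{ and scout }j\text{ is trapped},\\ h(A_j)&=O(s^{3\beta})&&\text{if }j=1\text{ or }Q_{j-1}\ge1.\end{aligned}\tag{14}$$

**Induction step.** By (10), the new posterior of a resident off its own point is $O(s^{20})$. The new posterior of a scout outside its trap and cloud is $O(s^{2\beta})$. By (13), its new values on the cloud differ by a factor of at most $2.2+o(1)<3$. Each cloud point gives probability $O(s^{20})$ to clusters other than its resident and scout. All three invariants persist.

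**The first step.** Initially, let $\gamma_t$ be the posterior of cluster $t$ on its own input. For residents, the values $\gamma_t\ge1/2$ agree up to $o(1)$, as do the masses. For scouts, $\gamma_t\ge s^{5\beta}$ and $Q_t\gamma_t\le s^{4\beta}$.

Entrywise, $c_t=\gamma_tz_t+O(s^{-4\beta}/n)$, and the same holds for $\bar c_t$ and $\bar z_t$. By (11), each near kernel is thus $(1+o(1))\gamma_t^\beta$ times its value for a posterior concentrated on the cluster's own input. By (12), for large $n$ the remote kernels of $t$ sum to $O(\gamma_t^\beta s^{9\beta})$. Remote clusters again contribute $O(s^{9\beta})$ to each $Z(x)$.

It follows that all values $Z(C)$ are $\asymp1$ and agree up to a factor $1+o(1)$. Also $Z(A_1)\asymp s^\beta$, and $Z(A_j)\asymp s^{3\beta}$ for $j\ge2$. The factor $\gamma_t^\beta$ cancels from the new posterior. Hence the invariants hold at time $1$, and every scout $j\ge2$ is then trapped.

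### 9.4 The delays double

Let $T_j$ be the first time $k\ge1$ at which $Q_j>s^{2\beta}$. At each step $Q_j$ is multiplied by $\sum_xh(x)K_t(x)$, which is at most an absolute constant $G\ge2$.

Let $j\ge2$. Suppose that scout $j$ is trapped at a time before $T_{j-1}$. By (14), its trap contributes $\asymp s^\beta$ to this sum, and all other inputs contribute $O(s^{2\beta})$. So it stays trapped, and for small $s$ its mass shrinks by a factor of at least $G$.

At time $T_{j-1}$ we therefore have $Q_j\le s^{2\beta}G^{-T_{j-1}}$. Recovery takes at least $T_{j-1}$ further steps, and so

$$T_j\ge2T_{j-1}\ge2^{j-1}.$$

Nevertheless, every scout recovers. Suppose that $j=1$, or that $Q_{j-1}\ge1$ from some time on. By (14), the trap then contributes only $O(s^{3\beta})$ to the sum, while the cloud contributes $\Omega(s^{2\beta})$. So $\lambda\ge1-2s^{10}$ at all later times, and (13) gives

$$Q'_j\ge(100-o(1))\frac{Q_j}{8+Q_j}.$$

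Since $Q_j>0$, eventually $Q_j\ge90$ forever. By induction this holds for every $j\geq1$. Thus $Z(C)>11$ at all sufficiently late times, on every cloud except cloud $0$.

Finally, for $\alpha=1$ we have $\mathcal F=\text{const}-\sum_xp(x)\log Z(x)$. By (1) and (2), $L^{(k+1)}\le\mathcal F^{(k)}\le L^{(k)}$, so $\mathcal F^{(k)}\to L^{(\infty)}$.

For $1\le k\le2^{J/10}$, every cloud with $j>J/10+1$ has $Z(C)=1+o(1)$, and the other clouds have $Z(C)\le103$. The traps contribute $O(s^{4\beta}\log\frac1s)$ to the sum. Therefore

$$L^{(k)}-L^{(\infty)}\ge\log11-\tfrac1{10}\log103-o(1)>1.$$

The case $k=0$ follows by monotonicity. Since $n=101J+100$, this proves the theorem. ∎
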